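# The Price of the Weaker Regularity Condition in the Multidimensional ν-Moment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Zorzi showed that for $\nu\ge d/2$ the $d$-dimensional $\nu$-moment problem has an approximate solution $(P/Q)^\nu$, where $P$ and $Q$ are positive trigonometric polynomials supported on the given lags. We study the cost of accuracy in this model class, whatever the regularizer. For all integers $d\ge3$, $\nu\ge2$ and every lag set generating $\mathbb Z^d$, we construct moments of a positive analytic spectrum with the following properties. If $\nu<d/2$, the moment error stays away from zero. If $\nu=d/2$, error $\varepsilon$ costs a spectral peak $\exp\Theta(\varepsilon^{-d/2})$ and $\Theta(\varepsilon^{-d/2})$ bits per coefficient. If $\nu>d/2$, the least peak is $\Theta(\varepsilon^{-\gamma})$ with $\gamma=\nu\max\{1,d/(2\nu-d)\}$, an exponent which is smallest at $\nu=d$. For $\nu>d/2$, $O(\log(1/\varepsilon))$ bits suffice for all feasible data that the class approximates arbitrarily well.

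## I. Introduction

The spectrum of a stationary random field can be estimated by maximizing an entropy under moment constraints. In one dimension, covariance constraints lead to a rational spectrum [1]. Cepstral constraints can be added approximately by regularizing the dual problem [2].

In higher dimensions the optimizer may have a singular part [3], [4]. Zhu and Zorzi avoided this with the *$\nu$-moment problem*, whose approximate solutions $(P/Q)^\nu$ describe cascades of $\nu$ identical sections. They proved existence for $\nu\ge d/2+1$ in [5] and for $\nu\ge d/2$ in [6]. The second result was motivated by the wish to make the cascade as short as possible.

The aim of this letter is to show how far that program can go. We consider fixed data whose dual solution has a spectral line at a nondegenerate common zero of $P$ and $Q$. Such data exist for every lag set generating $\mathbb Z^d$, $d\ge3$. For them we find, up to constants, the least peak and the least word length of a model with moment error $\varepsilon$. At $\nu=d/2$ the constants sit in the exponent of the peak. There are three consequences.

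- No other regularizer can reach small error with $\nu<d/2$.
- At $\nu=d/2$, which is what [6] gains over [5] in even dimension, the word length is exponential in $\log(1/\varepsilon)$. With one more section it is linear.
- The peak exponent is minimized at $\nu=d$, and not by the shortest cascade.

We also show that the peak of the estimator of [6] diverges, as the regularization vanishes, on an open set of data.

The closest earlier observations are the following. For the classical entropy, [4, Secs. 2.1 and 5] notes that a zero of $P$ can destroy covariance matching. Planar conditional autoregressions are known to need parameters very near the boundary to produce appreciable correlations [7]; the same logarithmic divergence drives our case $\nu=d/2$. We know of no earlier quantitative lower bound for fixed data and a free numerator.

Section II states the problem, and Section III gives estimates valid for general data. Section IV proves the sharp bounds. Section V treats the estimator of [6], and Section VI concludes.

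## II. Problem formulation

Throughout, $d\ge3$ and $\nu\ge2$ are integers, and $\alpha=\nu/(\nu-1)$. The finite set $\Lambda=-\Lambda$ contains $0$ and generates the group $\mathbb Z^d$, and $\Lambda_0=\Lambda\setminus\{0\}$. Integrals are over $\mathbb T^d$ with the normalized Lebesgue measure $\mu$ unless indicated otherwise. All spectra and measures are even. We write $\Gamma$ and $\Gamma_0$ for the maps giving the Fourier coefficients indexed by $\Lambda$ and $\Lambda_0$.

Given data $(\mathbf c,\mathbf m)$, the $\nu$-moment problem is

$$\max_{\Phi\ge0}\ \mathbb H_\nu(\Phi)=\nu\alpha\Big(\int\Phi^{1/\alpha}-1\Big)\quad\text{s.t.}\quad \Gamma\Phi=\mathbf c,\quad \alpha\Gamma_0\Phi^{1/\alpha}=\mathbf m. \tag{1}$$

Let $\mathfrak P$ be the space of real even trigonometric polynomials with frequencies in $\Lambda$, with the supremum norm $\|\cdot\|$. Let $\mathfrak P_+$ contain the positive ones, and $\mathfrak P_{+,o}$ the positive ones of mean one. The coefficients of $Q$ on $\Lambda$ form the vector $\mathbf q$, and those of $P$ on $\Lambda_0$ form $\mathbf p$.

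**Assumption 1 (Feasibility).** $\mathbf c=\Gamma\Phi_0$ for some $\Phi_0\ge0$ which is positive on an open ball.

The regularized dual function of [6] is

$$\frac1{\nu-1}\int\frac{P^\nu}{Q^{\nu-1}}+\langle\mathbf q,\mathbf c\rangle-\langle\mathbf p,\mathbf m\rangle+\frac\lambda{\nu-1}\int P^{-\nu}. \tag{2}$$

Under Assumption 1 and $\nu\ge d/2$, it has a unique minimizer in $\mathfrak P_{+,o}\times\mathfrak P_+$ [6, Thm. 1]. (That theorem is printed with $\nu>d/2$, but its proof covers equality.) For any $\nu$, a minimizer in this set satisfies

$$\Gamma(P/Q)^\nu=\mathbf c,\qquad \alpha\Gamma_0(P/Q)^{\nu-1}=\mathbf m+\alpha\lambda\,\Gamma_0P^{-\nu-1}. \tag{3}$$

We call any pair $(P,Q)\in\mathfrak P_{+,o}\times\mathfrak P_+$ a *model*, and write $\Psi=P/Q$ and $\Phi=\Psi^\nu$. Its errors are

$$\mathbf e=\Gamma\Psi^\nu-\mathbf c,\qquad \mathbf f=\alpha\Gamma_0\Psi^{\nu-1}-\mathbf m .$$

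A model is an *$\varepsilon$-solution* if $|\mathbf e|,|\mathbf f|\le\varepsilon$ in the maximum norm. It has *word length* at most $b\ge1$ if its coefficients are fractions whose numerators and denominators have modulus at most $2^b$.

**Problem 1.** Determine, as $\varepsilon\to0$, the infimum $H(\varepsilon)$ of $\|\Phi\|_\infty$ and the least word length $W(\varepsilon)$ over all $\varepsilon$-solutions.

The peak $\|\Phi\|_\infty$ is the squared maximal gain of any shaping filter for $\Phi$. It is also a lower bound for the sum of the moduli of all covariances of the model.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $\nu$, $\Lambda$ and the data. To treat all cases together, put

$$G(x)=1+\int_1^{\max\{x,1\}}u^{-d/(2\nu)}\,du,\qquad \chi=\max\Big\{\frac d2,\ \nu-\frac d2\Big\},\qquad \beta=\frac d{2\chi}\le1 .$$

For large $x$, the function $G(x)$ is of order $1$, $\log x$ or $x^{1-d/(2\nu)}$, according as $\nu<d/2$, $\nu=d/2$ or $\nu>d/2$.

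## III. Dual estimates

Assumption 1 is in force in this section. It gives $\langle\mathbf q,\mathbf c\rangle\gtrsim\|Q\|$ for all nonnegative $Q\in\mathfrak P$. Every model with $|\mathbf e|$ sufficiently small satisfies

$$\|P\|+\|Q\|+\|\Psi\|_\nu\lesssim1 . \tag{4}$$

Indeed $\|P\|\le|\Lambda|$, $\int\Psi^\nu=c_0+e_0$, and $\|Q\|\lesssim\langle\mathbf q,\mathbf c+\mathbf e\rangle=\int P\Psi^{\nu-1}\lesssim1$. Only such models are considered below.

**Lemma 1.** *Suppose that $\varepsilon$-solutions exist for all $\varepsilon>0$. Then there are $P_*\in\overline{\mathfrak P}_{+,o}$, $Q_*\in\overline{\mathfrak P}_+\setminus\{0\}$ and a finite measure $\sigma\ge0$ such that $\Psi_*=P_*/Q_*\in L^\nu$ and*

$$\mathbf c=\Gamma\Psi_*^\nu+\Gamma\sigma,\qquad \mathbf m=\alpha\Gamma_0\Psi_*^{\nu-1},\qquad \int Q_*\,d\sigma=0 . \tag{5}$$

*Proof.* By (4), there is a sequence of models with errors tending to zero along which $(P,Q)\to(P_*,Q_*)$ and $\Psi^\nu\mu$ converges weakly. Since $1=\int P\le\|Q\|\,\|\Psi\|_\nu$, we have $Q_*\neq0$.

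Off the zero set of $Q_*$, which has measure zero, $\Psi\to\Psi_*$ locally uniformly. The weak limit is therefore $\Psi_*^\nu\mu+\sigma$ with $\sigma$ carried by that set. Finally, $\Psi^{\nu-1}$ is bounded in $L^\alpha$, so it converges in $L^1$. ∎

For $x,y\ge0$ define

$$D(x,y)=x^\nu-\alpha x^{\nu-1}y+(\alpha-1)y^\nu=\nu\int_y^xt^{\nu-2}(t-y)\,dt .$$

Integrating only over the half of the interval next to $\max\{x,y\}$ gives

$$D(x,y)\gtrsim(x-y)^2\max\{x,y\}^{\nu-2}. \tag{6}$$

The next lemma is the standard monotonicity identity of convex duality, written for (1). Let $g=\alpha\int(\Psi^{\nu-1}-\Psi_*^{\nu-1})$.

**Lemma 2.** *Suppose (5) holds. Every nonnegative $\Psi\in L^\nu$ satisfies*

$$\int Q_*D(\Psi,\Psi_*)=\langle\mathbf q_*,\mathbf e\rangle-\langle\mathbf p_*,\mathbf f\rangle-g . \tag{7}$$

*If $\Psi$ comes from a model, then*

$$0\le\int Q_*D(\Psi,\Psi_*)\le E:=\langle\mathbf p-\mathbf p_*,\mathbf f\rangle-\langle\mathbf q-\mathbf q_*,\mathbf e\rangle . \tag{8}$$

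*Proof.* Since $P_*=Q_*\Psi_*$, we have pointwise

$$Q_*D(\Psi,\Psi_*)=Q_*(\Psi^\nu-\Psi_*^\nu)-\alpha P_*(\Psi^{\nu-1}-\Psi_*^{\nu-1}). \tag{9}$$

Integration gives (7). Exchanging the two pairs in (9) gives

$$\int QD(\Psi_*,\Psi)+\int Q\,d\sigma=-\langle\mathbf q,\mathbf e\rangle+\langle\mathbf p,\mathbf f\rangle+g .$$

The left side is nonnegative. Adding this equation to (7) proves (8). ∎

**Lemma 3.** *Every model has $\|\Phi\|_\infty\lesssim Q_{\min}^{-d/2}$. If $\nu\ge d/2$ and $P\gtrsim a>0$, then*

$$G(\|\Phi\|_\infty)\lesssim G(Q_{\min}^{-d/2})\lesssim a^{-d/2}.$$

*Proof.* A nonnegative $R\in\mathfrak P$ satisfies $|\nabla R|^2\lesssim\|R\|R$. Hence $\sqrt P$ and $\sqrt Q$ are uniformly Lipschitz.

Let $\Psi$ be maximal at $\theta_1$. The first claim is trivial if $\Psi(\theta_1)\le1$. Otherwise $P(\theta_1)\ge Q(\theta_1)$. On a ball about $\theta_1$ of radius $\asymp\sqrt{Q(\theta_1)}$ we then have $P\ge P(\theta_1)/4$ and $Q\le4Q(\theta_1)$. Thus $\|\Phi\|_\infty Q_{\min}^{d/2}\lesssim\int\Phi\lesssim1$.

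Next, let $s=Q_{\min}$ be attained at $\theta_2$. Then $Q\lesssim s+|\theta-\theta_2|^2$, and

$$1\gtrsim a^\nu\int_0^1\frac{r^{d-1}\,dr}{(s+r^2)^\nu}\gtrsim a^\nu\,G(s^{-d/2})^{2\nu/d}. \qquad ∎$$

**Lemma 4.** *A model of word length $b$ has $\log\|\Phi\|_\infty\lesssim b$. If an $\varepsilon/2$-solution has $P,Q\ge s$, with $\varepsilon$ and $s$ small, then $W(\varepsilon)\lesssim\log(1/(\varepsilon s))$.*

*Proof.* By quantifier elimination [8], the graph of $\mathbf q\mapsto Q_{\min}$ is described by sign conditions on finitely many integer polynomials $F_i(\mathbf q,t)$. Each fiber of the graph is a single point. So for each $\mathbf q$, some $F_i(\mathbf q,\cdot)$ is nonzero and has the root $Q_{\min}$.

After clearing denominators, its coefficients are integers of size $2^{O(b)}$. Cauchy's bound on nonzero roots gives $Q_{\min}\ge2^{-O(b)}$, which proves the first claim.

For the second, round the coefficients to multiples of $2^{-b}$. If $2^{-b}$ is small compared with $s$, positivity is kept and the moments change by $O(2^{-b}s^{-\nu-1})$. ∎

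Our upper bounds use the following *shifted model*. Let (5) hold, and let $\nu\ge d/2$ and $0<a<1$. Put $P=(1-a)P_*+a$, and let $Q$ minimize (2) over $\overline{\mathfrak P}_+$ with this $P$ fixed. A minimizer exists by coercivity and Fatou's lemma.

As in [1], [6], the minimizer has no zero. Otherwise the derivative along $Q+t$, namely $c_0-\int P^\nu(Q+t)^{-\nu}$, would tend to $-\infty$ as $t\to0_+$. Stationarity and (4) now give

$$\mathbf e=0,\qquad E\lesssim a|\mathbf f|\lesssim a . \tag{10}$$

**Proposition 1.** *Let Assumption 1 hold, and suppose that $\varepsilon$-solutions exist for all $\varepsilon>0$. If $\nu>d/2$, then $H(\varepsilon)\le\varepsilon^{-O(1)}$ and $W(\varepsilon)\lesssim\log(1/\varepsilon)$ as $\varepsilon\to0$. If $\nu=d/2$, then $W(\varepsilon)\le\varepsilon^{-O(1)}$.*

*Proof.* Take the shifted model. By (6), (8), (10) and the Cauchy–Schwarz inequality,

$$\int_{Q_*\ge t}|\Psi^{\nu-1}-\Psi_*^{\nu-1}|\lesssim\sqrt{a/t}.$$

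By Hölder's inequality, the integral over $\{Q_*<t\}$ is $O(\mu(Q_*<t)^{1/\nu})$. A nonzero trigonometric polynomial satisfies $\mu(|Q_*|<t)\lesssim t^\rho$ for some $\rho>0$ [9]. Choosing $t=\sqrt a$, we bound $|\mathbf f|$ by a constant times a positive power of $a$. Lemmas 3 and 4 finish the proof. ∎

## IV. Sharp bounds for approximate solutions

### A. Data with a spectral line

**Assumption 2.** The data have the form (5) with $\sigma\ne0$, and:

1. $\Psi_*$ is bounded above and below by positive constants;
2. the Hessian of $Q_*$ is positive definite at each zero of $Q_*$;
3. the only $U,V\in\mathfrak P$ with $UQ_*=VP_*$ are the multiples of $(P_*,Q_*)$.

Assumption 1 follows from Lemma 6 below. Its consequence $\langle\mathbf q,\mathbf c\rangle\gtrsim\|Q\|$ is also immediate from condition 1.

**Lemma 5.** *Take $l\in\Lambda_0$ and weights $w_k=w_{-k}>0$ with $\sum_{\Lambda_0}w_k=1/2$. Then*

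$$Q_*=\sum_{k\in\Lambda_0}w_k(1-\cos\langle k,\theta\rangle),\qquad P_*=Q_*+\tfrac12(1-\cos\langle l,\theta\rangle),\qquad \sigma=\delta_0$$

*satisfy Assumption 2. For generic weights, $Q_*$ is irreducible as a Laurent polynomial.*

*Proof.* Since $\Lambda$ generates $\mathbb Z^d$, the only zero of $Q_*$ on $\mathbb T^d$ is the origin, and it is nondegenerate. Also $1\le\Psi_*\le1+1/(4w_l)$.

A common irreducible factor of $P_*$ and $Q_*$ would divide $z^l-1$. Every irreducible factor of $z^l-1$ vanishes on a $(d-1)$-dimensional subset of the torus, so there is no common factor. Hence $UQ_*=VP_*$ implies $(U,V)=X\cdot(P_*,Q_*)$ for a Laurent polynomial $X$. Newton polytopes add under multiplication, and that of $Q_*$ is already $\operatorname{conv}\Lambda$. So $X$ is constant.

The linear system spanned by the functions $2-z^k-z^{-k}$ on $(\mathbb C^*)^d$ has only one base point. Among these functions $d$ are algebraically independent, so the associated projective map has an image of dimension at least $d-1\ge2$. By Bertini's theorem [10], a general member of such a system is reduced and irreducible. ∎

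These data lie well inside the feasible set of (1).

**Lemma 6.** *Under Assumption 2, all data in a neighborhood of $(\mathbf c,\mathbf m)$ are the exact moments of positive real-analytic spectra. The supremum in (1) equals $\mathbb H_\nu(\Psi_*^\nu)$.*

*Proof.* Take any $\eta>0$ with $\Psi_*^{\nu-1}\ge2\eta$. Put

$$u_0=\Psi_*^{\nu-1}-\eta,\qquad \tau=(\Psi_*^\nu-u_0^\alpha)\mu+\sigma\ \ge\ \eta^\alpha\mu .$$

Let $\Pi$ be the Fourier projection onto $\mathfrak P$. Replace $u_0$ and $\tau$ by Fejér means of high order, and restore their coefficients on $\Lambda$. We obtain trigonometric polynomials $u\ge\eta/2$ and $v\ge\eta^\alpha/2$ with $\Pi u=\Pi u_0$ and $\Pi v=\Pi\tau$. Moreover $u$ is as close to $u_0$ in $L^\alpha$ as we wish.

For a suitable order, a small $r>0$, and $U,V\in\mathfrak P$ of norm at most $r$, both $u+U$ and

$$Y=v+V+\Pi\big(u_0^\alpha-(u+U)^\alpha\big)$$

are positive. Let $\kappa$ be a Poisson kernel on the circle, and set

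$$\Phi=(u+U)^\alpha+Y\,\kappa(N\theta_1).$$

If the integer $N$ is large compared with the degrees involved, then $\Gamma\Phi=\mathbf c+\Gamma V$. Furthermore,

$$0\le\Phi^{1/\alpha}-(u+U)\le\|Y\|_\infty^{1/\alpha}\,\kappa(N\theta_1)^{1/\alpha}.$$

The integral of $\kappa^{1/\alpha}$ tends to zero as $\kappa$ concentrates. We can therefore arrange that

$$\Pi\Phi^{1/\alpha}=\Pi u_0+U+R(U,V),\qquad \|R\|\le r/2,$$

with $R$ continuous. By Brouwer's theorem, for each $V$ the map $U\mapsto U+R(U,V)$ covers the ball of radius $r/2$. Since $\alpha\Gamma_0u_0=\mathbf m$, the first claim follows.

Taking $V=0$ and $U+R=0$ gives a feasible spectrum with $g=-\alpha\eta$. By (7), every feasible spectrum has $g\le0$. Letting $\eta\to0$ proves the second claim. ∎

### B. The least peak and the least word length

Assumption 2 is in force. Fix a sufficiently large constant $K\ge1+2\|\Psi_*\|_\infty$, and let $T=\{\Psi>K\}$. We say that $\Psi$ has *tail $a$* if

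$$\mu(\Psi>t)\lesssim(a/t)^{d/2}\qquad\text{for all }t\ge K .$$

For a model, put $\Delta=\|P-P_*\|+\|Q-Q_*\|$.

**Lemma 7.** *Every model satisfies $\Delta^2\lesssim E$. If $\Delta$ is sufficiently small, then $\Psi$ has tail $\Delta$, and*

$$\mu(Q<t)\lesssim t^{d/2}\quad(t>0),\qquad P_*\lesssim Q+\Delta^2, \tag{11}$$

$$\int_T\Psi^\nu=\sigma(\mathbb T^d)+e_0+O(\Delta),\qquad \alpha\int_T\Psi^{\nu-1}=g+O(\Delta),\qquad |\mathbf f|\lesssim\Delta+\int_T\Psi^{\nu-1}. \tag{12}$$

*Proof.* By (4), (6) and condition 1,

$$Q_*D(\Psi,\Psi_*)\gtrsim\frac{(PQ_*-QP_*)^2}{Q^2Q_*}\gtrsim(PQ_*-QP_*)^2 .$$

By condition 3, the linear map $(U,V)\mapsto UQ_*-VP_*$ is injective on pairs with $\int U=0$. Apply it to $(P-P_*,Q-Q_*)$ and use (8). This gives $\Delta^2\lesssim E$.

Now let $\Delta$ be small. Then $Q$ is uniformly strongly convex on fixed small balls about the zeros $\omega$ of $Q_*$, and bounded below outside them. On each ball, $Q\gtrsim|\theta-\omega'|^2$, where $\omega'$ minimizes $Q$ on that ball. This proves the first part of (11). Since $Q(\omega)>0$ and $|\nabla Q(\omega)|\lesssim\Delta$, strong convexity also gives $|\theta-\omega|^2\lesssim Q+\Delta^2$ on the ball. This proves the second part.

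Next,

$$|\Psi-\Psi_*|=\frac{|P-P_*-\Psi_*(Q-Q_*)|}{Q}\lesssim\frac\Delta Q .$$

Together with (11), this shows that $\Psi$ has tail $\Delta$. It also gives $\|\Psi-\Psi_*\|_1\lesssim\Delta$, because $d\ge3$.

For $j=\nu-1$ and $j=\nu$ we have pointwise

$$|\Psi^j-\Psi_*^j-\Psi^j1_T|\lesssim|\Psi-\Psi_*| .$$

Off $T$ this holds because both functions are bounded, and on $T$ because $\Psi-\Psi_*\ge K/2$. Taking Fourier coefficients proves (12). ∎

**Lemma 8.** *If $\|\Psi\|_\nu\lesssim1$ and $\Psi$ has tail $a\le1$, then*

$$\int_T\Psi^\nu\lesssim a^{d/2}\,G(\|\Phi\|_\infty),\qquad \int_T\Psi^{\nu-1}\lesssim a^\beta .$$

*Proof.* For the first bound, integrate $\mu(\Phi>u)\lesssim a^{d/2}u^{-d/(2\nu)}$ from $K^\nu$ up to $\|\Phi\|_\infty$, and add $K^\nu\mu(T)$.

For the second, put $L=a^{-\beta}$, so that $L^\chi=a^{-d/2}$. The set $\{\Psi>L\}$ contributes at most $L^{-1}\int\Psi^\nu\lesssim a^\beta$. Since $\nu-d/2\le\chi$ and $\chi>1$, the rest of $T$ contributes at most a constant times

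$$a^{d/2}\Big(1+\int_1^Lt^{\chi-2}\,dt\Big)\lesssim a^{d/2}L^{\chi-1}=a^\beta. \qquad ∎$$

**Proposition 2.** *For small $\varepsilon$, every $\varepsilon$-solution satisfies $G(\|\Phi\|_\infty)\gtrsim\varepsilon^{-\chi}$.*

*Proof.* We have $\Delta^2\lesssim E\lesssim\varepsilon\Delta$, so $\Delta\lesssim\varepsilon$. Then (7) and (8) give $|g|\lesssim\varepsilon$. By (12),

$$\int_T\Psi^\nu\gtrsim1,\qquad \int_T\Psi^{\nu-1}\lesssim\varepsilon .$$

Since $\Psi$ has tail $\varepsilon$, Lemma 8 gives $G(\|\Phi\|_\infty)\gtrsim\varepsilon^{-d/2}$. This settles the case $\nu\le d$.

The quotient of the two integrals shows that $\|\Psi\|_\infty\gtrsim1/\varepsilon$. For $\nu>d$ it follows that $G(\|\Phi\|_\infty)\gtrsim\varepsilon^{-(\nu-d/2)}$. ∎

The two cases reflect two obstructions. Small error forces $P$ to be small at the line, so the peak carrying its power must be narrow. In addition, power carried at height $h$ changes the $\nu$-cepstrum by about $h^{-1/\nu}$.

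**Proposition 3.** *If $\nu\ge d/2$, the shifted model has $|\mathbf f|\lesssim a^\beta$ for small $a$.*

*Proof.* By (10) and Lemma 7, $\Delta^2\lesssim a|\mathbf f|\lesssim a$. Then (11) gives $P\lesssim a+Q$. So $\Psi\lesssim1+a/Q$, and $\Psi$ has tail $a$. By (12) and Lemma 8,

$$|\mathbf f|\lesssim\sqrt{a|\mathbf f|}+a^\beta .$$

The claim follows because $\beta\le1$. ∎

We can now answer Problem 1 for these data.

**Theorem 1.** *Let $d\ge3$ and $\nu\ge2$. Data satisfying Assumption 2 exist for every lag set $\Lambda$ generating $\mathbb Z^d$, and they are exact moments of a positive real-analytic spectrum. For any such data and all sufficiently small $\varepsilon$:*

1. *if $\nu<d/2$, there is no $\varepsilon$-solution;*
2. *if $\nu=d/2$, then $\log H(\varepsilon)\asymp W(\varepsilon)\asymp\varepsilon^{-d/2}$;*
3. *if $\nu>d/2$, then $W(\varepsilon)\asymp\log(1/\varepsilon)$ and*

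$$H(\varepsilon)\asymp\varepsilon^{-\gamma},\qquad \gamma=\begin{cases}\dfrac{d\nu}{2\nu-d},& d/2<\nu\le d,\\[2mm] \nu,&\nu\ge d .\end{cases}$$

*The orders of the peak are attained with exact covariance matching.*

*Proof.* The first assertions are Lemmas 5 and 6. If $\nu<d/2$, then $G$ is bounded, so Proposition 2 excludes $\varepsilon$-solutions.

Let $\nu\ge d/2$, and take the shifted model with $a$ a small multiple of $\varepsilon^{1/\beta}$. It is an $\varepsilon/2$-solution by Proposition 3. Lemma 3 gives

$$G(\|\Phi\|_\infty)\lesssim G(Q_{\min}^{-d/2})\lesssim\varepsilon^{-\chi}.$$

With Proposition 2 we obtain $G(H(\varepsilon))\asymp\varepsilon^{-\chi}$, which is the claim on $H$. The two parts of Lemma 4 give the lower and upper bounds on $W$. ∎

**Example 1.** In the radar application of [6] one has $d=3$. The choice $\nu=2$ advocated there has least peak of order $\varepsilon^{-6}$ on our data. The older choice $\nu=3$ gives $\varepsilon^{-3}$, and $\nu=4$ gives $\varepsilon^{-4}$. For $d=4$, the choices $\nu=2,3,4$ give $\exp\Theta(\varepsilon^{-2})$, $\varepsilon^{-6}$ and $\varepsilon^{-4}$. In these comparisons $(P_*,Q_*,\sigma)$ is fixed, and the data change with $\nu$ through (5).

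### C. Cascades of different sections

Since $|g|\lesssim\varepsilon$, an $\varepsilon$-solution also has entropy within $O(\varepsilon)$ of the supremum in (1). If near-optimal entropy is required, the obstruction at $\nu\le d/2$ persists when the sections may differ.

**Proposition 4.** *Take the data of Lemma 5 with $Q_*$ irreducible. Let $\Phi=\prod_{j=1}^\nu P_j/Q_j$ with $P_j,Q_j\in\mathfrak P_+$. Suppose that $\Phi$ has moment errors at most $\varepsilon$, and entropy at least the supremum in (1) minus $\varepsilon$. For small $\varepsilon$ this is impossible if $\nu<d/2$, and it forces $\log\|\Phi\|_\infty\gtrsim\varepsilon^{-1/2}$ if $\nu=d/2$.*

*Proof.* Write $\Phi=\Psi^\nu=A/B$, where $B=\prod_jQ_j$ and $\|Q_j\|=1$. By compactness, $\|B\|\asymp1$.

Lemma 6 gives $g\ge-\varepsilon$, so the integral in (7) is $O(\varepsilon)$. Let $O$ be a fixed ball on which $Q_*\gtrsim1$. By (6) and Cauchy–Schwarz, $\int_O|\Phi-\Psi_*^\nu|\lesssim\sqrt\varepsilon$. Hence

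$$\int_O|AQ_*^\nu-BP_*^\nu|\lesssim\sqrt\varepsilon .$$

Consider the linear map $(A,B)\mapsto AQ_*^\nu-BP_*^\nu$ on polynomials with frequencies in $\nu\operatorname{conv}\Lambda$. As in Lemma 5, its kernel is spanned by $(P_*^\nu,Q_*^\nu)$. So $(A,B)$ lies within $O(\sqrt\varepsilon)$ of that line, and

$$|\Phi-\Psi_*^\nu|\lesssim\sqrt\varepsilon/B .$$

As $\varepsilon\to0$, any limit of $(Q_1,\dots,Q_\nu)$ has a product proportional to $Q_*^\nu$. By irreducibility and a comparison of Newton polytopes, each of its entries is proportional to $Q_*$. The first estimate in (11) therefore holds for each $Q_j$, and $\mu(B<t)\lesssim t^{d/(2\nu)}$.

Consequently $\Psi$ has tail $\varepsilon^{1/(2\nu)}$, and $\int_T\Phi\to\sigma(\mathbb T^d)=1$. Lemma 8 gives $G(\|\Phi\|_\infty)\gtrsim\varepsilon^{-d/(4\nu)}$, which proves both claims. ∎

## V. The regularized estimator

Theorem 1 concerns special data. We now show that, near those data, the estimator of [6] diverges on an open set. Let $\mathbf 1$ be the vector of ones, and put $\zeta=\nu+1-d/2$.

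**Theorem 2.** *Let $(\mathbf c,\mathbf m)$ satisfy Assumption 2, with the origin as the only zero of $Q_*$. Minimize (2) for the data $(\mathbf c,\mathbf m-v\mathbf 1)$, where $v\ge0$ is fixed, and call the resulting spectrum $\Phi_\lambda$. As $\lambda\to0$:*

1. *if $\nu<d/2$, there is no minimizer in $\mathfrak P_{+,o}\times\mathfrak P_+$;*
2. *if $\nu\ge d/2$ and $v=0$, the cepstral error is $\varepsilon\asymp\lambda^{\beta/(\beta+\zeta)}$, and the peak has the optimal order $G(\|\Phi_\lambda\|_\infty)\asymp\varepsilon^{-\chi}$;*
3. *if $\nu\ge d/2$ and $v>0$, the cepstral error tends to $v$, and $G(\|\Phi_\lambda\|_\infty)\asymp\lambda^{-d/(2\zeta)}$.*

*The data of this form with $v>0$ contain a nonempty open set of exact moments of positive real-analytic spectra.*

*Proof.* Suppose that the minimizer is a model. We measure its errors against $(\mathbf c,\mathbf m)$. By (3),

$$\mathbf e=0,\qquad \mathbf f=\alpha\lambda\Gamma_0P^{-\nu-1}-v\mathbf 1 ,$$

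and $|\mathbf f|\lesssim1$ by (4).

Let $P_t=(1-t)P_*+t$ with $0<t<1$. Pointwise, $(P-P_t)P^{-\nu-1}\le t^{-\nu}$. Therefore

$$E=\alpha\lambda\int(P-P_t)P^{-\nu-1}-v\,(P(0)-t)-t\langle\mathbf p_*,\mathbf f\rangle\lesssim\lambda t^{-\nu}+t .$$

Hence $\Delta\to0$ by Lemma 7.

Every $R\in\mathfrak P$ is even, so

$$|R(\theta)-R(0)|\lesssim\|R\|\,|\theta|^2 . \tag{13}$$

Put $a=P(0)\le\Delta$. By (13),

$$P-P_*=a+O(\Delta|\theta|^2),\qquad P\asymp a+|\theta|^2,\qquad Q\gtrsim|\theta|^2 .$$

So $\Psi$ has tail $a$. By (12) and Lemma 8,

$$G(\|\Phi_\lambda\|_\infty)\gtrsim a^{-d/2},\qquad |\mathbf f|\lesssim\Delta+a^\beta . \tag{14}$$

Since $a\to0$, the first inequality proves claim 1.

Let $\nu\ge d/2$. With Lemma 3 we get $G(\|\Phi_\lambda\|_\infty)\asymp a^{-d/2}$. Integration in polar coordinates gives

$$J:=\alpha\lambda\int P^{-\nu-1}\asymp\lambda a^{-\zeta},\qquad \lambda\int|\theta|^2P^{-\nu-1}=o(J).$$

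Thus $f_k=(1+o(1))J-v$ for every $k\in\Lambda_0$.

If $v>0$, then $\mathbf f\to0$ forces $J\to v$. So $a\asymp\lambda^{1/\zeta}$, which proves claim 3.

If $v=0$, then $|\mathbf f|\asymp J$ and

$$\Delta^2\lesssim E=\alpha\lambda\int(P-P_*)P^{-\nu-1}\le aJ+o(\Delta J).$$

Hence $\Delta\lesssim\sqrt{aJ}+o(J)$, and (14) gives $J\lesssim a^\beta$. Proposition 2 gives $a^{-d/2}\gtrsim J^{-\chi}$, that is, $a^\beta\lesssim J$. So $J\asymp a^\beta$ and $\lambda\asymp a^{\beta+\zeta}$, which proves claim 2.

It remains to find the open set. Let $(P_*,Q_*)$ vary near the pair of Lemma 5, subject to $P_*(0)=Q_*(0)=0$ and $\int P_*=1$. Assumption 2 persists, by (13) and because injectivity of a linear map is an open condition. For $w$ near $1$ and small $v>0$, consider the continuous map

$$(P_*,Q_*,w,v)\longmapsto\big(\Gamma\Psi_*^\nu+w\mathbf 1,\ \alpha\Gamma_0\Psi_*^{\nu-1}-v\mathbf 1\big).$$

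Its domain and target both have dimension $2\dim\mathfrak P-1$.

Suppose that $(P',Q',w',v')$ has the same image. Integrate (9), and add the same identity with the two pairs exchanged:

$$\int Q_*D(\Psi',\Psi_*)+\int Q'D(\Psi_*,\Psi')=(w-w')(Q_*-Q')(0)+(v'-v)(P'-P_*)(0)=0 .$$

So $\Psi'=\Psi_*$, and condition 3 shows that the parameters coincide. The map is thus injective, and its image is open by invariance of domain. If the parameter neighborhood is small enough, the image lies in the neighborhood of Lemma 6. ∎

On this open set, $\|\Phi_\lambda\|_\infty=\exp\Theta(\lambda^{-d/2})$ when $\nu=d/2$. For $d=3$, the peak is of order $\lambda^{-4}$ when $\nu=2$, and of order $\lambda^{-6/5}$ when $\nu=3$.

## VI. Conclusions

For $d\ge3$ and models $(P/Q)^\nu$ supported on the given lags, no choice of regularizer achieves small error on our data when $\nu<d/2$. The endpoint $\nu=d/2$ can require exponentially long coefficients. The strict inequality $\nu>d/2$ guarantees logarithmic word length whenever feasible data can be approximated arbitrarily well. Under Assumption 2, the peak grows most slowly at $\nu=d$.

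We have not determined the exact exponents for degenerate zeros, where only Proposition 1 applies. Apart from Proposition 4, our bounds make no claim about other classes of rational spectra.
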